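# Exact neighbor distances in constant time for convex semialgebraic association tests, after sublinear preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The neighbor method for differentially private genome-wide association studies scores a SNP by the number of genotypes that must change to reverse its significance. Simmons and Berger computed this distance in constant time for the allelic test, at thresholds of at least $2N/(2N-1)$, where $N$ is the number of participants. To our knowledge, no such algorithm was known for the other standard tests.

**Results:** We compute the exact distance in a constant number of operations for every test on contingency tables of fixed shape whose acceptance region is convex and defined by a fixed semialgebraic formula. This covers the allelic, Pearson, trend and transmission disequilibrium tests, at every rational threshold with $O(\log N)$ bits. The algorithm uses one data-independent lookup array, built in $O(N^\eta)$ operations for any fixed $\eta>0$. We prove that an array of size $N^{o(1)}$ does not suffice for the Pearson test, even when integer square roots have unit cost. For the additive Cochran–Armitage trend test at thresholds of at least $N/(N-1)$, we give a constant time algorithm that uses square roots and no array.

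**Supplementary information:** Complete proofs follow the Conclusion.

## 1 Introduction

Summary statistics from genome-wide association studies (GWAS) can reveal who took part (Homer *et al.*, 2008). One response is to select the reported SNPs with a differentially private mechanism. The neighbor method of Johnson and Shmatikov (2013) does so by measuring how far each SNP is from the boundary of significance. Its privacy proof rests on the fact that one participant can move this score by at most one. A heuristic estimate of the distance need not have that property, so fast exact algorithms matter.

Theorem 2 of Simmons and Berger (2016) provides such an algorithm for the allelic test. That statistic depends on just two counts, which allows a planar relaxation to be solved and rounded. Studies also rely on the trend test, which does not assume Hardy–Weinberg equilibrium, and on the genotypic Pearson test, which does not assume a mode of inheritance. Neither is a function of two counts. Here we extend constant time computation to these and many other tests, and determine how much preprocessing that generality requires.

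### 1.1 Previous work

Yu *et al.* (2014) estimated the distance for the Pearson statistic by a greedy walk through tables. Yu and Ji (2014) treated the allelic test with public controls, an assumption that Simmons and Berger (2016) removed. Simmons *et al.* (2016) handled statistics corrected for population stratification in $O(N\log N)$ time per SNP, under a definition that protects only phenotypes. For the transmission disequilibrium test (TDT), Yamamoto and Shibuya (2021) gave an exact algorithm whose time per SNP is linear in the number of families.

General integer programming is asymptotically faster than a linear scan. In fixed dimension, the methods of Lenstra (1983) and Khachiyan and Porkolab (2000) optimize over the integer points of a convex semialgebraic set in time polynomial in $\log N$. For a fixed number of linear constraints, Eisenbrand (2003) needs $O(\log N)$ arithmetic operations. Constant time arithmetic after preprocessing is studied by Grandjean and Jachiet (2022).

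Mansour *et al.* (1991) and van den Dries and Moschovakis (2009) proved non-constant lower bounds for coprimality using arithmetic with integer division. Our lower bound also goes through coprimality, but must allow for square roots and a lookup array.

## 2 Our contributions

Theorem 1 extends constant time computation from one statistic to all convex semialgebraic tests on tables of fixed shape, and removes the lower limit on the threshold. Its only extra cost is $O(N^\eta)$ preprocessing for the whole study. For $\eta<1$, this is asymptotically less than the cost of reading the genotypes at one SNP.

The algorithm has three layers: (i) polynomial inequalities are compressed so that small searches become lookups; (ii) a constant number of small searches reduce a lattice basis; and (iii) reduced bases locate a constant number of hyperplanes that determine the optimum.

Theorem 2 shows that the additive trend test needs no preprocessing at thresholds of at least $N/(N-1)$, if square roots are available.

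Theorem 3 shows that $N^\eta$ cannot be replaced by $N^{o(1)}$ in Theorem 1. This holds already for the $2\times3$ Pearson test with equal cohorts.

## 3 Methods

### 3.1 Association tests

A *table* is a matrix of non-negative integers of fixed shape. Its rows are cohorts and its columns are genotype categories. The row sums are positive and public, and their total is $N$. Let $\mathcal T$ be the set of non-negative real matrices with these row sums.

A *formula* is a first-order formula over the reals, built from polynomial inequalities with integer coefficients.

**Definition 1.** A *convex test* is a fixed formula in a matrix $x$ and an integer parameter vector $\theta$, such that the set $K$ of $x\in\mathcal T$ satisfying it is convex for every admissible $\theta$. Tables in $K$ are *accepted*. All other tables are *significant*.

The parameters include the row sums and the numerator and denominator of the threshold $\omega$. In our examples, $K$ is the set where a statistic is at most $\omega$. Since $K$ need not be closed, the definition also allows a strict inequality.

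### 3.2 Neighbor distance

Turning a table $\rho$ into a table $\rho'$ with the same row sums takes $\frac12|\rho-\rho'|_1$ changes of genotype. The neighbor distance is therefore

$$\operatorname{dist}(\rho)=\min\{\tfrac12|\rho-\rho'|_1:\ \rho'\in\mathcal T\text{ is a table, and exactly one of }\rho,\rho'\text{ lies in }K\},$$

with $\min\emptyset=\infty$. We will use the polytope

$$P=\{(x,d):x\in\mathcal T,\ \tfrac12|x-\rho|_1\le d\le N\}$$

and its slices $P_d=\{x:(x,d)\in P\}$.

### 3.3 Measuring cost

A *word* is an integer of magnitude $N^{O(1)}$. All inputs, intermediate values and array entries are words. An *operation* is an addition, subtraction, multiplication, integer division, comparison or memory access. Where stated, we also allow the integer square root $\lfloor\sqrt a\rfloor$. All algorithms are deterministic.

The limit on word size matters, since enormous precomputed integers make every function on a finite domain computable in constant time (Lürwer-Brüggemeier and Ziegler, 2007).

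Implied constants may depend on the test, on $\eta$ and on the exponent bounding the parameters. They do not depend on $N$, the table or the value of the threshold.

### 3.4 Quick neighbor distance for convex tests

The harder case is a significant table, where we must minimize $d$ over the integer points of a convex set.

More generally, let $L\subseteq[-M,M]^n$ be convex and non-empty, with $M$ a positive integer, and let $c$ be a non-zero integer vector. Let $t_0$ be the least integer such that $c\cdot x\le t_0$ for some $x\in L$. For integers $u\ge1$, put

$$L_u=\{x\in L:c\cdot x\le t_0+u\},\qquad w_u(v)=\sup_{x,y\in L_u}v\cdot(x-y),$$

$$\|v\|_u=w_u(v)+|v|_\infty/A,\qquad A=(2nM)^n.$$

Call $u$ *flat* if $\|v\|_u\le F+2$ for some non-zero integer vector $v$. Here $F$ is the flatness constant of Section S3, which depends only on $n$.

At a flat level, a constant number of hyperplanes cover the integer points of $L_u$. At any other level, $L_u$ contains an integer point. Algorithm 1 therefore looks for the last flat level. Branching on hyperplanes is due to Lenstra (1983), and sliding the objective to a critical width follows Eisenbrand (2003). The new part is carrying out every step in constant time.

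**Algorithm 1.** Neighbor distance for a convex test

```
Require: A table ρ, the test parameters and the lookup array.
Ensure: dist(ρ).
  if ρ is accepted then
    return the least integer d in [0,N] with P_d ⊄ K (∞ if none)
  end if
  return MINIMIZE({(x,d) in P : x in K}, objective d)

MINIMIZE(L, c):
  If L is empty or there are no variables, answer directly.
  Find t_0, and choose u_max with L_{u_max} = L.
  Find the last flat u ≤ u_max and a primitive witness v.
  Recurse on the sets L_u ∩ {v·x = j}, for integers j.
  if one of them has an integer point then return the best value
  else if u = u_max then return ∞
  else return t_0 + u + 1
```

**Theorem 1.** *Fix a convex test and $\eta>0$. From $N$ alone one can build, in $O(N^\eta)$ operations, an array of $O(N^\eta)$ words with the following property. For every table with at most $N$ participants and all admissible parameters of size $N^{O(1)}$, Algorithm 1 returns the exact neighbor distance in $O(1)$ operations. No square roots are used.*

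*Proof.* See Sections S1–S3.

### 3.5 The trend test without preprocessing

Let $r_j$ and $s_j$ count the cases and controls with $j$ minor alleles, and let $R$ and $S$ be the two row sums. Write

$$X=r_1+2r_2,\quad Y=s_1+2s_2,\quad Z=X+Y,\quad h=r_1+s_1,$$

$$U=SX-RY,\qquad V=Z(2N-Z)-Nh.$$

The additive Cochran–Armitage statistic is $NU^2/(RSV)$, taken to be zero if $V=0$. Some papers use this name for the allelic statistic, but the two differ, because $V$ depends on the heterozygote count $h$ (Sasieni, 1997).

A table is accepted exactly when

$$G:=U^2-cV\le0,\qquad c=\omega RS/N.$$

The function $G$ is a convex quadratic. Algorithm 2 follows the plan of Simmons and Berger, which is to solve a relaxation and then test a few nearby distances. Both steps need new arguments for this statistic.

**Algorithm 2.** Neighbor distance for the trend test

```
Require: A 2×3 table ρ and a threshold ω ≥ N/(N−1).
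Ensure: dist(ρ).
  if ω ≥ N then return ∞
  if ρ is accepted then
    return the least integer d such that G(x) > 0 at a point
    (x,d) on an edge of P (∞ if none)
  end if
  List O(1) integers that include dist(ρ) (Lemmas 6 and 7).
  return the least listed d for which P_d contains an
  accepted table (Lemma 8)
```

**Theorem 2.** *For the additive trend test, with any cohort sizes and any threshold $\omega\ge N/(N-1)$ that is a ratio of words, Algorithm 2 returns the exact neighbor distance in $O(1)$ operations, including integer square roots. It uses no lookup array.*

*Proof.* See Section S4.

### 3.6 Why preprocessing is needed

For the Pearson test, the nearest accepted table may have to split a group of participants between two genotypes in exactly equal case–control ratios. Whether this is possible is a question about common divisors.

**Theorem 3.** *Fix $0<\omega_1<\omega_2$. Consider the Pearson test with two equal cohorts, at thresholds in $[\omega_1,\omega_2]$ with numerator and denominator at most $N^6$.*

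*(a) No algorithm computes the exact neighbor distance for all $2\times3$ tables and all such thresholds in $O(1)$ operations, even with integer square roots and an array of $N^{o(1)}$ words depending arbitrarily on $N$.*

*(b) For any fixed number of columns that is at least four, the same holds even if the array also depends on $\omega$.*

*Proof.* See Section S5.

## 4 Results

### 4.1 Tests covered

Theorem 1 applies to each of the following tests, with $0/0$ read as zero and $\omega\ge0$.

- **The Pearson test on any fixed shape.** With row sums $R_i$ and column sums $n_j$, the statistic is $N\big(\sum_{ij}x_{ij}^2/(R_in_j)-1\big)$. It is convex because $x^2/n$ is convex on $0\le x\le n$. This includes the genotypic test and the $2\times9$ test for a pair of SNPs.
- **The allelic, dominant and recessive tests.** Each is a Pearson statistic of a linear image of the table.
- **Trend tests with any fixed rational weights.** The acceptance condition is $U^2-cV\le0$, with $U$ linear and $V$ a concave quadratic.
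- **The TDT.** Here the records are families. The statistic is $(u-v)^2/(u+v)$, where $u,v\ge0$ are linear in the counts of family types.
- **The maximum of a fixed number of these statistics.** Its acceptance region is an intersection of convex sets.

All of these statistics take rational values with denominators $N^{O(1)}$. Every real threshold is thus equivalent to one allowed by Theorem 1.

### 4.2 Comparison to previous methods

**Table 1.** Cost per SNP of the exact neighbor distance, given the contingency table

| Test | Earlier bound | This paper |
|---|---|---|
| Allelic | $O(1)$ for $\omega\ge 2N/(2N-1)$ | $O(1)$ at all thresholds, with the array |
| Additive trend | $(\log N)^{O(1)}$ by general integer programming | $O(1)$ at all thresholds with the array; $O(1)$ for $\omega\ge N/(N-1)$ with square roots instead |
| Genotypic Pearson | $(\log N)^{O(1)}$ by general integer programming | $O(1)$ with the array; impossible with $N^{o(1)}$ words |
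| TDT | $O(N)$ directly, or $(\log N)^{O(1)}$ by general integer programming | $O(1)$ with the array |

A study with $m$ SNPs needs $O(m+N^\eta)$ operations in total. This is the optimal $O(m)$ whenever $m\ge N^\eta$. The distances are exact and the array depends only on $N$, so the privacy guarantee of the neighbor method applies unchanged.

## 5 Conclusion

After a small amount of shared preprocessing, exact neighbor distances cost a constant number of operations for every convex test in the sense of Definition 1. The trend test needs no preprocessing at the usual significance levels, while the Pearson test provably does.

These results are theoretical. The constants in Theorem 1 come from quantifier elimination and are large, and we have not implemented either algorithm. The $G$-test and Fisher's exact test are not given by fixed polynomial formulas and are not covered. We also leave open whether a smaller array suffices for $2\times3$ tables when it may depend on the threshold.

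## Supplementary Materials

### S1 Small searches

In Sections S1–S3, $B$ is an integer exceeding a suitable constant, with $N\le B^{O(1)}$. An integer vector $z$ is *small* if $|z|_\infty\le B^2$. A set is *definable* if it is given by a fixed formula whose parameters are words.

We use two classical facts.

- **Quantifier elimination** (Tarski, 1951). Every formula is equivalent to a fixed Boolean combination of sign conditions on integer polynomials in its free variables and parameters.
- **Dirichlet's theorem.** For $a\in\mathbb R^k$ and an integer $T\ge1$, there are an integer $1\le q\le T^k$ and $p\in\mathbb Z^k$ with $|qa-p|_\infty\le1/T$.

The next proof uses the decomposition of Frank and Tardos (1987). We compute it from leading digits, in the spirit of Lehmer (1938).

**Lemma 1.** *For every formula $\phi(\theta,z)$ there is an array, of size and construction cost $O(B^C)$ with $C$ depending only on $\phi$, that supports the following query in $O(1)$ operations. Given $\theta$, return the lexicographically largest small $z$ satisfying $\phi$, or report that none exists.*

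*Proof.* Eliminate quantifiers. Each resulting polynomial has the form $a\cdot b(z)$. Here $a\in\mathbb Z^k$ is computed from $\theta$ in $O(1)$ operations, and $b(z)$ is a fixed vector of monomials. Choose an integer $H=B^{O(1)}$ with $|b(z)|_1\le H$ for all small $z$, and put $E=(4H)^{k+1}$.

For every integer vector $u\in[-E,E]^k$, store a pair $(q,p)$ with $1\le q\le(4H)^k$ and $|qu/E-p|_\infty\le1/(4H)$.

Given $a\ne0$, let $\alpha=|a|_\infty$ and look up the pair for $u=\lfloor Ea/\alpha\rfloor$. Set $a'=qa-\alpha p$. Then

$$|a'|_\infty\le\alpha\left(\frac1{4H}+\frac qE\right)\le\frac{\alpha}{2H}.$$

For an integer vector $b$ with $|b|_1\le H$, we have $q\,a\cdot b=\alpha\,p\cdot b+a'\cdot b$ and $|a'\cdot b|\le\alpha/2$. So $a\cdot b$ has the sign of $p\cdot b$ if that is non-zero, and the sign of $a'\cdot b$ otherwise.

If $a_i\in\{0,\pm\alpha\}$, then $a_i'$ is a multiple of $\alpha$, and hence zero. Thus $a'$ has strictly smaller support than $a$. Repeating at most $k$ times gives a list $p^{(1)},p^{(2)},\dots$ of vectors with entries bounded by $(4H)^k$. For every small $z$, the sign of $a\cdot b(z)$ is that of the first non-zero $p^{(j)}\cdot b(z)$, or zero if there is none.

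The lists for all the polynomials therefore determine the answer to the query. There are $B^{O(1)}$ possible tuples of lists. We find the answer for each by exhaustive search and store it. All exponents depend only on $\phi$. ∎

For each small $z\ne0$ we also store a unimodular matrix with first column $z/\gcd(z)$. The Euclidean algorithm supplies one with entries $B^{O(1)}$.

**Lemma 2.** *With arrays as in Lemma 1, the following take $O(1)$ operations.*

*(a) Suppose that "some small $z$ satisfies $\phi(\theta,t,z)$" holds on an initial segment of an integer interval whose endpoints are words. Find the last such $t$ and a witness $z$, or report that there is none. The same applies to the first $t$ of a final segment.*

*(b) Given a non-empty definable set with coordinates bounded by a word, find an integer vector within $\ell_\infty$ distance one of a point of the set.*

*Proof.* For (a), test the left endpoint. Then find the base-$B$ digits of the offset from it, starting with the most significant. If $t$ is the current value, the next digit is the largest $i\in[0,B)$ for which $t+iB^j$ is in range and has a witness. This is a query for $(i,z)$ in Lemma 1, with $t$ and $B^j$ as parameters. There are $O(1)$ digits. For a final segment, replace $t$ by $-t$.

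For (b), use (a) to find the largest integer $g_1$ such that some point has $x_1\ge g_1$. Restrict to those points, all of which have $x_1<g_1+1$, and repeat for the other coordinates. ∎

### S2 Lattice reduction

Let $Q$ be a positive definite matrix, and write $Q(v)=v^{\mathsf T}Qv$. Call a basis $b_1,\dots,b_n$ of $\mathbb Z^n$ *reduced* for $Q$ if

$$\prod_iQ(b_i)\le\gamma_n^2\det Q,\qquad\gamma_n=(4/3)^{n(n-1)/4}.$$

Take a reduced basis and $v=\sum z_ib_i$. Hadamard's inequality, applied with $v$ in place of $b_i$, gives $|z_i|\sqrt{Q(b_i)}\le\gamma_n\sqrt{Q(v)}$.

Suppose a norm satisfies $\lambda\sqrt Q\le\|\cdot\|\le\kappa\lambda\sqrt Q$ for some $\lambda>0$. If $v$ is a shortest non-zero integer vector in that norm, then $\|v\|\le\|b_i\|$, and so

$$|z_i|\le\gamma_n\kappa\quad\text{for all }i.\tag{1}$$

**Lemma 3.** *For fixed $n$, given a positive definite matrix $Q$ of words, we can find a reduced basis in $O(1)$ operations using the arrays of Section S1.*

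*Proof.* We use induction on $n$, the case $n=1$ being trivial. Since $\det Q\ge1$, there is $J=O(1)$ with $B^{-J}I\preceq Q\preceq B^JI$. Consider the sequence

$$I,\quad B^JI+Q,\quad B^JI+BQ,\quad\dots,\quad B^JI+B^{2J}Q,\quad Q.$$

Each matrix lies between $\lambda$ and $B\lambda$ times its predecessor, for some $\lambda>0$. The standard basis is reduced for $I$. It suffices to pass from a reduced basis for one matrix to a reduced basis for the next, which we call $Q'$.

By (1), a shortest vector for $Q'$ has small coordinates in the current basis. Find one using Lemma 2(a), searching on the value of $Q'$. It is primitive, so a stored unimodular matrix extends it to a basis with this vector as $b_1$.

We finish with Hermite's reduction step. Let $\pi$ be the projection $Q'$-orthogonal to $b_1$. On the other $n-1$ basis vectors, $Q'(b_1)Q'(\pi v)$ is a positive definite form with an integer matrix. Reduce it by induction. Then subtract an integer multiple of $b_1$ from each resulting $b_i$, so that its component along $b_1$ has coefficient at most $1/2$ in absolute value. Since $b_1$ is shortest,

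$$Q'(b_i)\le Q'(\pi b_i)+\tfrac14Q'(b_1)\le Q'(\pi b_i)+\tfrac14Q'(b_i).$$

Hence $\prod_iQ'(b_i)\le(4/3)^{n-1}\gamma_{n-1}^2\det Q'=\gamma_n^2\det Q'$. Only $O(1)$ operations are performed in total, so all values remain words. ∎

### S3 Proof of Theorem 1

We use two further classical facts.

- **Flatness** (Khinchine; see Kannan and Lovász, 1988). There is an integer $F=F(n)\ge2$ such that every convex body in $\mathbb R^n$ with no interior integer point has $\sup_{x,y} v\cdot(x-y)\le F$ for some non-zero integer vector $v$. The supremum is over points of the body.
- **John's theorem** (John, 1948). For every norm on $\mathbb R^n$ there is a quadratic form $Q$ with $\|v\|^2\le Q(v)\le n\|v\|^2$ for all $v$.

**Lemma 4.** *Let $L\subseteq[-M,M]^n$ be convex and definable, where $n$ is fixed and $M$ and the entries of $c$ are words. Using the arrays of Section S1, MINIMIZE computes $\min\{c\cdot x:x\in L\cap\mathbb Z^n\}$ in $O(1)$ operations.*

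*Proof.* We use induction on $n$. Quantifier elimination handles $n=0$ and detects $L=\emptyset$. If $c=0$, any non-zero objective decides feasibility, so assume $c\ne0$. Find $t_0$ by Lemma 2(a). Choose $u_{\max}=B^J\ge2M|c|_1$ with $J=O(1)$, so that $L_{u_{\max}}=L$.

*Step 1: the level $u=1$ is flat, and so is every $u$ with $L_u\cap\mathbb Z^n=\emptyset$.*

Suppose first that a real vector $v$ has $w_u(v)\le F$ and $|v|_\infty\ge A$. Dirichlet's theorem gives $1\le q\le A$ and an integer vector $v'$ within $1/(2nM)$ of $qv/|v|_\infty$ in each coordinate. Then $|v'|_\infty=q$ and $w_u(v')\le F+1$, so $u$ is flat.

It follows that $u$ is flat whenever some non-zero integer vector has $w_u(v)\le F$, since such a vector is itself a witness if $|v|_\infty<A$. The definition of $t_0$ gives $w_1(c)\le2$, so $u=1$ is flat.

Now suppose $L_u$ has no integer point. If it has an interior point, apply the flatness theorem to its closure. Otherwise, take for $v$ a long normal vector of a hyperplane containing it.

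*Step 2: finding the last flat level.*

The norms $\|\cdot\|_u$ increase with $u$, so the flat levels form an initial segment. Take $p\in L$ with $c\cdot p\le t_0$. If $u\le u'\le Bu$ and $x\in L_{u'}$, convexity gives $p+(x-p)/B\in L_u$. Therefore

$$\|v\|_u\le\|v\|_{u'}\le B\|v\|_u.\tag{2}$$

Fix $u=B^j$ with $0\le j<J$, and put $s=2n^2A^2$. Consider the symmetric real matrices $Q$ with

$$s\|v\|_u^2\le Q(v)\le ns\|v\|_u^2\quad\text{for all }v.$$

They form a definable set, which is bounded by a word and is non-empty by John's theorem. Lemma 2(b) finds a symmetric integer matrix $\hat Q$ whose entries are within one of those of a member. The resulting error in the form is at most $n^2|v|_\infty^2\le\frac s2\|v\|_u^2$. Hence

$$\tfrac s2\|v\|_u^2\le\hat Q(v)\le(n+\tfrac12)s\|v\|_u^2.$$

Reduce $\hat Q$ by Lemma 3. By (1) and (2), for every $u'\in[B^j,B^{j+1}]$ a shortest vector for $\|\cdot\|_{u'}$ has coordinates at most $\gamma_nB\sqrt{2n+1}\le B^2$ in this basis. So every flat level in this interval has a small witness, and Lemma 2(a) finds the last one.

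Doing this for each $j$ gives the last flat $u\le u_{\max}$ and a witness $v$. A stored unimodular matrix makes $v$ primitive and extends it to a basis of $\mathbb Z^n$.

*Step 3: recursion.*

On $L_u$, the function $v\cdot x$ takes at most $F+3$ integer values, which Lemma 2(a) locates. Make $v\cdot x$ the first coordinate by a unimodular change of variables. Each value then gives a problem in $n-1$ variables with word parameters, which we solve by induction.

If $L_u$ has an integer point, the best value found is the minimum over $L$. If it has none and $u=u_{\max}$, the minimum is $\infty$. In the remaining case $u+1$ is not flat, so $L_{u+1}$ has an integer point by Step 1. The objective is integer valued, so the minimum is $t_0+u+1$. ∎

**Lemma 5.** *If $\rho$ is accepted, then $\operatorname{dist}(\rho)$ is the least integer $d\in[0,N]$ with $P_d\not\subseteq K$, or $\infty$ if there is none.*

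*Proof.* Since $K$ is convex, it suffices to show that every vertex of $P_d$ is a table when $d$ is an integer.

Take a linear functional with coefficients $c_{ij}$. Assign each participant in cell $(i,j)$ the gain $g_{ij}=\max_lc_{il}-c_{ij}\ge0$. For $x\in P_d$, put $y_{ij}=\max(\rho_{ij}-x_{ij},0)$. The row sums of $x$ and $\rho$ agree, so

$$c\cdot(x-\rho)=\sum g_{ij}(\rho_{ij}-x_{ij})\le\sum g_{ij}y_{ij}.$$

As $0\le y_{ij}\le\rho_{ij}$ and $\sum y_{ij}\le d$, the last sum is at most the total of the $d$ largest individual gains. Moving those participants to the best category in their rows attains this total. Thus every linear functional is maximized over $P_d$ at a table. ∎

*Proof of Theorem 1.* For an accepted table, the condition $P_d\not\subseteq K$ is definable and monotone in $d$. Lemmas 5 and 2(a) give the distance. For a significant table, apply Lemma 4 to the convex set $\{(x,d)\in P:x\in K\}$.

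It remains to choose $B$. The recursion depth is bounded in terms of the test. Each level composes the previous formula with an affine map and adds a linear inequality. All coefficients, bases and powers of $B$ enter as parameters. Hence Lemma 1 is used for a finite list of formulas that depends only on the test, and not on $\eta$.

All the arrays together therefore have size and cost $O(B^C)$, with $C$ independent of $\eta$. Take $B=\Theta(N^{\eta/C})$, and at least the required constant. Then $N\le B^{O(1)}$, as assumed. ∎

### S4 Proof of Theorem 2

We use the notation of Section 3.5, and assume $R\le S$ by symmetry. If $g_1,\dots,g_N$ are the individual genotypes, then

$$V=N\sum g_i^2-Z^2,\qquad U=NX-RZ.$$

The Cauchy–Schwarz inequality gives $U^2\le RSV$, so every table is accepted when $\omega\ge N$. From now on $N/(N-1)\le\omega<N$, which implies $c\le N^2$.

Let $d^*$ be the real minimum of $d$ over $\{(x,d)\in P:G(x)\le0\}$. This set is compact and non-empty.

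**Lemma 6.** *If $\rho$ is significant, then $d^*\le\operatorname{dist}(\rho)\le d^*+O(1)$.*

*Proof.* The first inequality is immediate. For the second, we find an accepted table within $O(1)$ of any real $x\in K$.

The matrix $x$ is a convex combination of tables in $\mathcal T$ obtained by rounding its entries up or down. The function $V$ is a linear function minus $Z^2$, so its mean over these tables is $V(x)-\operatorname{Var}Z\ge V(x)-O(1)$. Choose one of them, $\rho'$, with $V(\rho')\ge V(x)-O(1)$. Then

$$|U(\rho')|\le\sqrt{cV(x)}+O(N)\le\sqrt{cV(\rho')}+O(N).$$

Now fix the column totals of $\rho'$, and with them $Z$ and $V$. If the $R$ cases are chosen uniformly at random, the variance formula for sampling without replacement gives $\mathbb E\,U^2=RSV/(N-1)\le cV$. So some table with these column totals has $|U|\le\sqrt{cV}$.

Start from $\rho'$ and suppose $U>\sqrt{cV}$, the other sign being symmetric. Some case has a larger genotype than some control. Exchange the genotypes of such a pair with the smallest difference. If the difference is one, $U$ falls by $N$. If it is two, there are no heterozygotes, so $X$ is always even, and $U$ falls by $2N$.

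In either case no attainable value of $U$ is skipped. Repeated exchanges therefore cannot jump over $[-\sqrt{cV},\sqrt{cV}]$, and they reach it in $O(1)$ steps. ∎

**Lemma 7.** *In $O(1)$ operations, including square roots, we can list $O(1)$ integers, one of which is within $O(1)$ of $d^*$.*

*Proof.* The polytope $P$ has $O(1)$ defining inequalities, so we can enumerate the affine hulls of its faces. Take a minimizer, and let $\mathcal A$ be the affine hull of the face containing it in its relative interior. By convexity, it also minimizes $d$ over $\mathcal A\cap\{G\le0\}$.

If $d$ is constant on $\mathcal A$, that constant is $d^*$. Otherwise let $q(d)=\inf\{G(x):(x,d)\in\mathcal A\}$, which is finite for $d<d^*$. Completing squares in the convex quadratic $G$ shows that the infimum is attained and that $q$ is a polynomial of degree at most two. Its rational coefficients take $O(1)$ operations to compute. Since $q(d)>0$ for $d<d^*$ and $q(d^*)\le0$, the number $d^*$ is a root of this non-zero polynomial.

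For each face, we list the rounded constant or the approximate real roots, where they exist. ∎

**Lemma 8.** *Given an integer $d$, we can decide in $O(1)$ operations whether $P_d$ contains an accepted table.*

*Proof.* For fixed $X$ and $Y$, the function $G$ increases with $h$. So only the least $h$ among tables in $P_d$ with these allele counts matters.

This least $h$, as a function of $(X,Y,\rho,d)$, is definable over the integers using only addition and order. Such a function is piecewise affine with rational coefficients, on finitely many pieces given by linear inequalities and congruences (Presburger cell decomposition; see Cluckers, 2003). The decomposition is fixed in advance.

It therefore suffices to search a set $\Pi\cap\Lambda$ of pairs $(X,Y)$ on which $h=aX+bY+e$. Here:

- $\Pi$ is defined by $O(1)$ inequalities with fixed integer normals;
- $\Lambda$ is a coset of $\mu\mathbb Z^2$, for a fixed positive integer $\mu$;
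- $a$ and $b$ are fixed rationals, and $e$ is computed from $\rho$ and $d$.

On a line with a bounded integer normal, the points of $\Pi\cap\Lambda$ form an arithmetic progression. We can minimize the convex quadratic $G$ on it in $O(1)$ operations. We show that, if there is a solution of $G\le0$, then there is one on a computable list of $O(1)$ such lines.

Substituting $X=(U+RZ)/N$ and $Y=(SZ-U)/N$ gives

$$G=(U-U_0)^2+c(Z-Z_0)^2-\Gamma,\qquad U_0=c(b-a)/2,$$

with computable rationals $Z_0$ and $\Gamma$. Take a solution $p$ with $|Z-Z_0|$ minimal.

If $|Z-Z_0|\le\mu$, then $p$ lies on one of $O(1)$ known lines. The same is true if the square of radius $2\mu$ about $p$ is not contained in $\Pi$, since some defining inequality then has slack $O(1)$. Assume that neither holds.

Let $Z'=Z\pm\mu$ be closer to $Z_0$, and put $D=\Gamma-c(Z'-Z_0)^2$. On the line $X+Y=Z'$, the condition $G\le0$ defines an interval of $U$-values of half-length $\sqrt D$, which contains $U(p)$. The points of $\Lambda$ on this line have $U$-values spaced $\mu N$ apart.

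If $D\ge\mu^2N^2$, one of these points satisfies $G\le0$ and has $U$ within $\mu N$ of $U(p)$. Its coordinates $X,Y$ are within $2\mu$ of those of $p$, so it lies in $\Pi$. This contradicts minimality. Thus, at $p$,

$$\mu^2N^2>D=-G+(U-U_0)^2+c\mu\,(2|Z-Z_0|-\mu).$$

All three terms are non-negative. With $\kappa=c/N$, we obtain

$$|G|=O(N^2),\qquad|U-U_0|=O(N),\qquad|Z-Z_0|=O(N/\kappa).\tag{3}$$

Consequently

$$\frac VN=\frac{U^2-G}{cN}=\frac{(a-b)^2\kappa}{4}+O(1+1/\kappa).\tag{4}$$

Let $g\in\{0,1,2\}$ be nearest to $Z/N$. Put $\zeta=Z-gN$ and $W=\sum(g_i-g)^2$, using a table that realizes $p$ with the least $h$. Then $|\zeta|\le N/2$ and $W\ge|\zeta|$, so

$$V/N=W-\zeta^2/N\ge|\zeta|/2.\tag{5}$$

The algorithm tries all three values of $g$. There are three cases.

*Case 1: $\kappa\le1$.* We have $\kappa=\omega RS/N^2\ge R/(2N)$. So (4) and (5) give $\zeta=O(N/R)$, and (3) gives $U=O(N)$. Hence $X=(U+RZ)/N=gR+O(1)$, which leaves $O(1)$ lines.

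*Case 2: $\kappa>1$ and $a=b$.* Now (4) and (5) give $Z=gN+O(1)$, which again leaves $O(1)$ lines.

*Case 3: $\kappa>1$ and $a\ne b$.* By (3)–(5), $\zeta$ lies in a computable interval of length $O(N/\kappa)$ whose points have magnitude $O(\kappa)$. On this interval $\zeta^2/N$ varies by $O(1)$. So (4) and (5) determine $W$ to within $O(1)$. Moreover,

$$W=(2-2g-a)X+(2-2g-b)Y+g^2N-e.$$

The coefficients of $X$ and $Y$ are fixed rationals, and are not both zero because $a\ne b$. This leaves $O(1)$ lines. ∎

*Proof of Theorem 2.* For a significant table, Lemmas 6 and 7 give $O(1)$ candidates that include the distance. Lemma 8 identifies it as the least feasible candidate.

For an accepted table, apply Lemma 5. The convex function $G$ is maximized over $P_d$ at a vertex, and each vertex of $P_d$ lies on an edge of $P$. On an edge with constant $d$, it suffices to check the endpoints. On any other edge, $G$ is a polynomial of degree at most two in $d$. The least integer $d$ with $G>0$ is then adjacent to an endpoint or a root, and is found with one square root and $O(1)$ exact evaluations. ∎

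### S5 Proof of Theorem 3

We first encode coprimality in a neighbor distance.

**Lemma 9.** *Let $\alpha,\beta,k$ be positive integers with $\beta<\alpha\le2\beta$, and let $e\ge0$ be an integer. Put*

$$\rho=\begin{pmatrix}k\beta-\beta+1&k\alpha-1&\beta&e\\k(\alpha+\beta)&0&0&e\end{pmatrix},\qquad\omega=\frac{2k(\alpha-\beta)^2}{\alpha+\beta},\qquad d=k\beta+\beta-1.$$

*For the Pearson test, $\operatorname{dist}(\rho)\le d$ if and only if $\gcd(\alpha,\beta)>1$. This remains true if empty columns are appended, or if $e=0$ and the last column is deleted.*

*Proof.* Number the columns from zero. With equal cohorts, $\chi^2=\sum_j(r_j-s_j)^2/n_j$, where $n_j=r_j+s_j$.

Let $\sigma=(\alpha-\beta)/(\alpha+\beta)$. Put $\sigma_0=-\sigma$, $\sigma_1=\sigma_2=\sigma$, and $\sigma_j=0$ for $j\ge3$. Define

$$\ell=\sum_j\big(2\sigma_j(r_j-s_j)-\sigma_j^2n_j\big),\qquad\text{so that}\qquad\chi^2-\ell=\sum_j\frac{(r_j-s_j-\sigma_jn_j)^2}{n_j}\ge0.$$

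Substitution gives $\ell(\rho)=\omega+4\sigma d$. In particular, $\rho$ is significant.

Each participant contributes $2\sigma-\sigma^2$, $0$ or $-2\sigma-\sigma^2$ to $\ell$. One change therefore lowers $\ell$ by at most $4\sigma$. Equality holds only when a case moves from column 1 or 2 to column 0, or a control moves from column 0 to column 1 or 2.

Suppose an accepted table is reached in at most $d$ changes. Then all the changes are of these kinds, and $\chi^2=\ell$ at the end. So the final columns 1 and 2 are real multiples of $(\alpha,\beta)$, and column 0 is a real multiple of $(\beta,\alpha)$. The row sums force columns 1 and 2 to add up to $k(\alpha,\beta)$.

Cases only leave these two columns, so the final case count in column 2 is at least $1$ and at most $\beta<\alpha$. Column 2 is thus an integer point strictly between $0$ and $(\alpha,\beta)$. Hence $\gcd(\alpha,\beta)>1$.

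Conversely, suppose $g=\gcd(\alpha,\beta)>1$. Replace columns 0, 1 and 2 by $k(\beta,\alpha)$, $(k-1/g)(\alpha,\beta)$ and $(\alpha,\beta)/g$. Since $1\le\alpha/g\le\beta$, this moves $\beta-1$ cases and $k\beta$ controls. The new table has $\chi^2=\omega$. ∎

Next we show that a constant time computation is polynomial on each of a small number of arithmetic progressions. The following partition lemma is standard (compare Gowers, 2001, Section 5). We include its short derivation.

**Lemma 10.** *For every degree bound $E$ and every $\tau>0$ there is $\xi\in(0,1)$ with the following property. For every real polynomial $g$ of degree at most $E$, the set $\{1,\dots,L\}$ splits into $O(L^{1-\xi})$ arithmetic progressions, on each of which $g$ is within $\tau$ of a constant modulo one. The implied constant depends only on $E$ and $\tau$.*

*Proof.* We use induction on $E$, the case $E=0$ being trivial. Weyl's method gives $\nu=\nu(E)\in(0,1]$ such that, uniformly in real $a$, some integer $1\le q\le T$ puts $q^Ea$ within $O(T^{-\nu})$ of an integer (see Schmidt, 1977).

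Apply this to the coefficient of degree $E$, with $T=\sqrt L$. Put $l=\lfloor L^{\nu/(4E)}\rfloor$, and split $\{1,\dots,L\}$ into $O(L/l)$ progressions of difference $q$ and length at most $l$.

On each progression, write $g$ as a polynomial in the position along it. Its term of degree $E$ is within $O(l^EL^{-\nu/2})=O(L^{-\nu/4})$ of an integer. This is at most $\tau/2$ for large $L$. Apply the induction hypothesis to the other terms, with tolerance $\tau/2$ and exponent $\xi'$. The total number of progressions is $O(Ll^{-\xi'})$. ∎

**Lemma 11.** *Let $t$ range over an interval $I$ of at most $M$ integers. Suppose an algorithm performs $O(1)$ operations, including integer square roots, on integers of size $M^{O(1)}$. Suppose its inputs are polynomials in $t$ of bounded degree, and its array has $M^{o(1)}$ entries and does not depend on $t$. Then, for some constant $\delta>0$ and all large $M$, the interval $I$ splits into $O(M^{1-\delta})$ arithmetic progressions, on each of which every comparison has a constant outcome.*

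*Proof.* A constant number of accesses to working memory can be simulated by comparing addresses. We may therefore treat the algorithm as a computation tree of bounded depth with a read-only array.

We prove by induction on the number of steps that there is such a partition on whose parts every computed value is also a polynomial in $t$ of bounded degree. Initially there is one part.

Suppose we have $O(M^{1-\delta})$ parts. Split those of length less than $M^{\delta/2}$ into singletons, of which there are $O(M^{1-\delta/2})$. It suffices to refine each remaining part, of length $L$, into $O(L^{1-\xi})$ parts for a constant $\xi>0$. These refinements contribute $O(M^{1-\xi\delta/2})$ parts in total.

Index such a part by $i=1,\dots,L$. All values on it have size $L^{O(1)}$.

Addition, subtraction and multiplication need no refinement. A comparison needs $O(1)$ cuts, at the zeros of a polynomial. For an array access, note that a non-constant polynomial of bounded degree takes $\Omega(L)$ values on the part. This exceeds the size of the array, so the address, and hence the entry, is constant.

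It remains to treat $\lfloor f\rfloor$, where $f=p_1/p_2$ or $f=\sqrt{p_2}$. Here $p_1$ and $p_2$ are polynomials of bounded degree $D$ with integer values on the part. We may assume $p_2\not\equiv0$.

Make singletons of the $O(L^{3/4})$ indices within $L^{3/4}$ of the real part of a complex zero of $p_2$. Split the other indices into $O(\sqrt L)$ intervals of length at most $\sqrt L$.

Let $i_0$ be the first index of one of these intervals. On the complex disc of radius $L^{3/4}/2$ about $i_0$, factoring $p_2$ gives $|p_2(z)|\ge2^{-D}|p_2(i_0)|\ge2^{-D}$. Interpolation bounds $|p_1|$ and $|p_2|$ there by $L^{O(1)}$. So $f$ is analytic and of size $L^{O(1)}$ on the disc.

By Cauchy's estimate, the real Taylor polynomial $g$ of degree $E$ approximates $f$ on the interval with error at most $L^{O(1)}(2L^{-1/4})^{E+1}$. For a sufficiently large constant $E$ and large $M$, this is at most $1/4$.

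Apply Lemma 10 to $g$ with $\tau=2^{-E-2}$. On each resulting progression,

$$g(i)=h(i)+b+\varepsilon(i),$$

where $h(i)$ is an integer, $b\in[0,1)$ is constant and $|\varepsilon(i)|\le\tau$. Every difference of $h$ of order $E+1$ along the progression is an integer of magnitude at most $2^{E+1}\tau=1/2$. It therefore vanishes, and $h$ agrees with a polynomial of degree at most $E$.

Now $\lfloor f\rfloor\in\{h-1,h,h+1\}$. For division, the choice is determined by the signs of $p_2$ and $p_1-(h+j)p_2$, for $j=0,1$. For a square root, it is determined by the signs of $h+j$ and $p_2-(h+j)^2$. So $O(1)$ further cuts make $\lfloor f\rfloor$ a polynomial on each part.

With $\xi_0$ the exponent from Lemma 10, we have used $O(L^{3/4}+L^{1-\xi_0/2})$ parts, as required. ∎

*Proof of Theorem 3.* Let $M$ be the product of the primes up to $y$, and let $y\to\infty$. We use two families of instances of Lemma 9.

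For (a), delete the last column and take

$$k=1,\qquad\alpha=M^2/2+t,\qquad\beta=M^2/2-t.$$

Then $N=2M^2$ and $\omega=8t^2/M^2$. Choose an interval $I$ of $\Omega(M)$ and at most $M$ positive integers on which $\omega$ lies in the middle third of $[\omega_1,\omega_2]$.

Supply the threshold as $(8t^2M^8+1)/M^{10}$, which is in lowest terms. It accepts the same tables as $\omega$. Indeed, values of $\chi^2$ have denominator at most $N^3$, so any value above $\omega$ exceeds it by at least $1/(8M^8)$.

For (b), choose an integer $Q\equiv1\pmod M$ with $4M^2/Q\in[\omega_1,\omega_2]$. Let $I=\{1,\dots,M\}$ and take

$$k=t,\qquad\alpha=Qt+M,\qquad\beta=Qt-M,\qquad e=2Q(M^2-t^2).$$

Then both $N=4QM^2$ and $\omega=4M^2/Q$ are independent of $t$.

In each family, $\beta<\alpha\le2\beta$ for large $M$. A common prime factor of $\alpha$ and $\beta$ divides $\alpha+\beta=M^2$ in the first family, and $\alpha-\beta=2M$ in the second. As $M$ is even, it follows in both that

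$$\gcd(\alpha,\beta)>1\iff\gcd(t,M)>1.$$

Suppose the algorithm in (a) or (b) exists. Append a comparison of its output with the number $d$ of Lemma 9. This comparison decides whether $t$ is coprime to $M$. The inputs are polynomials in $t$ of degree at most two, and the array has $M^{o(1)}$ entries and does not depend on $t$. By Lemma 11, the elements of $I$ coprime to $M$ form a union of $O(M^{1-\delta})$ arithmetic progressions.

A progression in $I$ with at least two terms has difference less than $M$. Some prime $p\le y$ does not divide that difference, so any $p$ consecutive terms include a multiple of $p$. Each of our progressions therefore has fewer than $y$ terms. Chebyshev's bounds give $y=O(\log M)$ and $2^{\pi(y)}=M^{o(1)}$, where $\pi(y)$ counts the primes up to $y$. So at most $M^{1-\delta+o(1)}$ elements of $I$ are coprime to $M$.

By inclusion–exclusion, however, their number is at least

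$$|I|\prod_{p\le y}(1-1/p)-2^{\pi(y)}\ge|I|/y-2^{\pi(y)}=M^{1-o(1)}.$$

This is a contradiction. ∎
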